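\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sos}{\preceq_{\rm sos}}
\newcommand{\iso}{{\rm iso}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\er}{r}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Sharp polynomial-time contamination rates for simple random tensors with certified moments, assuming non-Gaussian component analysis is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

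\begin{document}
\maketitle

\begin{abstract}
The order-$q$ moment tensor of a random vector in $\R^d$ with $p$ bounded moments can be estimated in operator norm with error of order $\epsilon^{1-q/p}$ when a fraction $\epsilon$ of the sample is adversarial. We determine how much of this guarantee survives in polynomial time, assuming the standard hardness conjecture for non-Gaussian component analysis. We consider fixed $\epsilon$, sample size $d^\alpha$ with $\alpha>1$ not an integer, failure probability $d^{-2q}$, and laws whose even moments up to order $p$ have sum-of-squares certificates. The optimal polynomial-time error is then of order $\epsilon^{(1-q/j)_+}$, where $j=2\lfloor\min\{\alpha,p/2\}\rfloor$. In particular, if $p>q$ is not an even integer, no polynomial sample size makes the statistical rate attainable. This holds already for the mean, where $p<4$ moments allow nothing better than $\sqrt\epsilon$. For $q\ge3$ the gap persists when the covariance is known, and we find the exact exponent in that case too. The lower bounds apply a fortiori without certificates, and the upper bounds do not use the conjecture. Our main tool is a reduction from testing to tensor estimation that never evaluates the operator norm.
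\end{abstract}

\section{Introduction}

The method of moments starts from an estimate of the \emph{simple tensor} $T:=\E[x^{\otimes q}]$ of a random vector $x\in\R^d$. The cases $q=1,2$ are the mean and the covariance. Higher orders are typically used after the data have been whitened. The error is measured in the operator norm
\[
\|T\|:=\sup_{\|u\|_2=1}|\ip{T}{u^{\otimes q}}|.
\]

The statistical side of robust estimation of $T$ is now well understood. Oliveira, Rico and Thompson \cite{ORT} allow an adversary to replace a fraction $\epsilon$ of the sample. For fixed $q\ge2$ and any real $p\ge q$, they show that $p$ bounded moments give an error of order $\epsilon^{1-q/p}$ from a sample whose size is linear in the effective rank. This extends results for the mean \cite{LM} and the covariance \cite{AZ,OR}. Their estimator aggregates trimmed means over all directions and, as they point out, is not efficient. Three questions arise.
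\begin{enumerate}
\item What is the best contamination rate in polynomial time, as a function of $q$, $p$ and the sample size?
\item Can a polynomially larger sample always compensate for the restriction to polynomial time?
\item Knowing the covariance makes optimal robust mean estimation efficient \cite{DKP}. Does it do the same for higher orders?
\end{enumerate}
Under a standard average-case hypothesis, we answer the first question for laws with certified even moments. Under the same hypothesis, the answer to the other two is no.

\subsection{Main result}

Fix an integer $q\ge1$ and a real number $p\ge2\vee q$. Write $\Sigma:=\E[xx^\top]$ and $\er(\Sigma):=\tr(\Sigma)/\|\Sigma\|$.

\begin{assumption}[Finite moments]\label{a:mom}
The vectors $x_1,\ldots,x_n$ are i.i.d.\ copies of $x$, where $\Sigma\ne0$ and $x$ is centered if $q\ge2$. For all $u\in\R^d$,
$(\E|\ip xu|^p)^{1/p}\le\kappa\,(\E\ip xu^2)^{1/2}$.
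\end{assumption}

\begin{assumption}[Adversarial contamination]\label{a:cont}
We observe random vectors $\tilde x_1,\ldots,\tilde x_n$ such that $\tilde x_i\neq x_i$ for at most $\epsilon n$ indices.
\end{assumption}

For polynomials $f,g$ in $u$, write $f\sos g$ if $g-f$ is a sum of squares. The next assumption is the usual one in algorithmic robust statistics \cite{KSS,HL18}. It holds for all subgaussian laws, with $\kappa$ depending on $p$ and the subgaussian constant \cite{DHPT}. It is automatic when $p<4$.

\begin{assumption}[Certified even moments]\label{a:cert}
For every even $l\le p$, we have $\E\ip xu^l\sos\kappa^l\|\Sigma\|^{l/2}\|u\|_2^l$.
\end{assumption}

Let $\cC(p,\kappa)$ be the class of laws satisfying Assumptions \ref{a:mom} and \ref{a:cert}, and let $\cC_\iso(p,\kappa)$ be its subclass with $\Sigma=I$.

We turn to the computational hypothesis. Let $\varphi$ be the standard normal density on $\R$ and $\Gamma$ the standard Gaussian measure on $\R^d$. Call $h:\R\to\R$ \emph{$m$-admissible} if it is smooth and compactly supported, $h\ge-1/2$, and $\int t^ih(t)\varphi(t)\,dt=0$ for $0\le i<m$. For a unit vector $v$, let $\Gamma_{h,v}$ be the law with density $1+h(\ip xv)$ with respect to $\Gamma$. It agrees with $\Gamma$ in all moments of order less than $m$.

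\begin{assumption}[Hardness of non-Gaussian component analysis]\label{a:ngca}
Fix an even $m\ge4$, an $m$-admissible $h$ and $\beta<m/2$. Given $\lceil d^\beta\rceil$ i.i.d.\ observations, consider testing $\Gamma$ against $\Gamma_{h,v}$ with $v$ uniform on the sphere. For every randomized polynomial-time test, the sum of the two error probabilities has positive limit inferior as $d\to\infty$.
\end{assumption}

The threshold $d^{m/2}$ is supported by statistical query, low-degree and sum-of-squares lower bounds \cite{DKS,DH,DKPP}. We only assume that \emph{vanishing} error is impossible, and only for smooth $h$ that do not depend on $d$. The lattice algorithms for discrete hidden components \cite{ZSWB} do not apply to such $h$. Throughout, algorithms may use real arithmetic and Gaussian random variables, and we ignore rounding in semidefinite programs.

Fix $\alpha>1$ and $\epsilon$, and let $n=\lceil d^\alpha\rceil$. We say that an estimator $\widehat T$, with values in the symmetric tensors, \emph{has error $e$} on a class if
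\begin{equation}\label{e:def}
\Prob\big(\|\widehat T(\tilde x_1,\ldots,\tilde x_n)-T\|\le e\,\|\Sigma\|^{q/2}\big)\ge1-d^{-2q}
\end{equation}
for all large $d$, all laws on $\R^d$ in the class, and all contaminations as in Assumption \ref{a:cont}.

\begin{theorem}[Main result]\label{t:main}
Let $q\ge1$, $p\ge2\vee q$, and let $\alpha>1$ not be an integer. Set
\[
j:=2\lfloor\alpha\wedge(p/2)\rfloor,\qquad J:=j\vee q,\qquad \theta:=1-\frac qJ .
\]
There are $\kappa_0,c,C>0$, depending only on $(p,q)$, such that the following hold for all fixed $\kappa\ge\kappa_0$ and $\epsilon\in(0,1/4]$.
\begin{enumerate}
\item[\rm(i)] Some polynomial-time estimator has error $C\kappa^q\epsilon^\theta$ on $\cC(p,\kappa)$.
\item[\rm(ii)] Under Assumption \ref{a:ngca}, no randomized polynomial-time estimator has error $c\,\epsilon^\theta$ on $\cC(p,\kappa)$.
\end{enumerate}
If $q\ge3$, both statements also hold on $\cC_\iso(p,\kappa)$ with $\theta$ replaced by
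\[
\theta_\iso:=\Big(1-\frac2p\Big)\frac{J-q}{J-2}.
\]
\end{theorem}

For example, take $q=3$, $p=5$ and any non-integer $\alpha>2$. The statistical exponent is $2/5$. The polynomial-time exponent is $1/4$, and it rises only to $3/10$ when the covariance is known.

Part (ii) applies to every class containing $\cC(p,\kappa)$, in particular to the class defined by Assumption \ref{a:mom} alone. Under Assumption \ref{a:ngca} we obtain the following.
\begin{enumerate}
\item \emph{A gap that more data cannot close.} Let $p>q$. The rate $\epsilon^{1-q/p}$ is attainable on $\cC(p,\kappa)$ in polynomial time if and only if $p$ is an even integer and $\alpha>p/2$. The same is true on $\cC_\iso(p,\kappa)$ for $q\ge3$.
\item \emph{The threshold for a nontrivial guarantee.} Let $q^*$ be the smallest even integer larger than $q$. An error tending to zero with $\epsilon$ is attainable on $\cC(p,\kappa)$ in polynomial time if and only if $p\ge q^*$ and $\alpha>q^*/2$. For $q\ge3$, knowing the covariance does not move this threshold.
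\item \emph{The mean.} For $q=1$ and $2<p<4$, the optimal polynomial-time error is of order $\sqrt\epsilon$ for every $\alpha$ as above. This is what two moments already give. No certificate is needed for this statement.
\end{enumerate}

\paragraph{Our contributions.} The main contribution is the lower bound, which meets two obstacles. First, hypotheses such as Assumption \ref{a:ngca} concern small samples, whereas our lower bound holds at every polynomial sample size. Second, the operator norm is intractable for $q\ge3$, so an accurate estimate does not by itself give a test. We deal with the latter in Proposition \ref{p:hidden}. It shows that no efficiently computed tensor of polynomial size can tell suitable pairs of hidden components apart by its mean value \emph{at the hidden direction}. The matching upper bound is elementary and dimension-free.

\paragraph{The estimator.} For an even $j>q$, let $(w,\Lambda)$ solve the semidefinite program
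\begin{equation}\label{e:sdp}
\min\ \Lambda\quad\text{subject to}\quad 0\le w_i\le\frac1n,\quad\sum_iw_i\ge1-3\epsilon,\quad\sum_iw_i\ip{\tilde x_i}u^j\sos\Lambda\|u\|_2^j,
\end{equation}
and set $\widehat T_j:=\sum_iw_i\tilde x_i^{\otimes q}$. Define $\widehat T_j^\iso$ in the same way, with the extra constraint $\sum_iw_i\tilde x_i\tilde x_i^\top\preceq(1+\epsilon)I$.

\begin{theorem}[Dimension-free upper bound; proof in \S\ref{s:upper}]\label{t:upper}
Let $q<j\le p$ with $j$ even, and let $\epsilon,\delta\in(0,1/4]$. Suppose Assumptions \ref{a:mom} and \ref{a:cont} hold, and that Assumption \ref{a:cert} holds for $l=j$. There is $C_j$ such that, if
\[
n\ge C_j\kappa^2\epsilon^{-3}\er(\Sigma)^{j/2}\log\frac{\er(\Sigma)}{\epsilon\delta},
\]
then with probability at least $1-\delta$,
\[
\|\widehat T_j-T\|\le15\,\kappa^q\|\Sigma\|^{q/2}\epsilon^{1-q/j}.
\]
If also $\Sigma=I$ and $q\ge3$, then on the same event
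$\|\widehat T_j^\iso-T\|\le(4q+7)\kappa^q\epsilon^{(1-2/p)(j-q)/(j-2)}$.
\end{theorem}

\paragraph{Overview of the proof.} We build two contaminated laws with a hidden direction $v$. Both match $j+1$ Gaussian moments, and they match each other to a much higher order. Their \emph{inlier} parts have $q$th moments along $v$ that differ by an amount of order $\epsilon^\theta$. With polynomially fewer than $d^{j/2+1}$ observations, Proposition \ref{p:hidden} rules out an estimator that is accurate for both.

For larger samples, we draw $d^\beta$ points with $p/2<\beta<j/2+1$ and use their empirical law as the population. There are enough points for the inliers to have bounded $p$th moments, and too few for the hidden direction to be detected. Further samples from this law can be simulated. The window for $\beta$ is the reason that $p$ is rounded down to an even integer.

\begin{remark}[Scope]
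The lower bound treats fixed $\epsilon$ as $d\to\infty$. For $q\ge3$ it uses the confidence level in \eqref{e:def}, which is far weaker than the exponential confidence of \cite{ORT}. For $q\le2$, confidence $2/3$ suffices (Remark \ref{r:conf}). When $j\ge4$ and $j>q$, our upper bound needs a certificate, and we do not determine the optimal exponent without one. In particular, we do not settle uncertified mean estimation for $p\ge4$.
\end{remark}

\subsection{Comparison with prior robust tensor estimators}

The estimators in \cite{Men,BM,ORT} are not polynomial-time. Our hard laws satisfy $I/2\preceq\Sigma\preceq2I$, so the rank estimate required in \cite{ORT} is trivially available for them. The gap in Theorem \ref{t:main} is therefore purely computational.

Kothari, Steinhardt and Steurer \cite{KSS} gave efficient robust estimators of higher moments under certificates; see also \cite{HL18} for the mean. Program \eqref{e:sdp} is a simple instance of their approach, and we claim no novelty for the principle that a degree-$j$ certificate yields the rate $\epsilon^{1-q/j}$. Theorem \ref{t:upper} gives the form needed to match our lower bound, together with the isotropic exponent.

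Tang, Han and Zhang \cite{THZ} study uncontaminated tensor estimation. They stress that hardness of detection does not transfer to estimation in operator norm, and they leave computational lower bounds for estimation as conjectures. Proposition \ref{p:hidden} supplies such a transfer for the contaminated problem.

\subsection{Additional related work}

\paragraph{Lower bounds for small samples.} Moment matching was introduced into robust statistics in \cite{DKS}. For the subgaussian mean, \cite{DKKPP} gives statistical query evidence that error $\epsilon^{1-1/t}$ has cost $d^{\Omega(t)}$. The paper \cite{DHPT2} obtains tradeoffs between sample size and contamination for means and covariances, and studies certificates for $2\to p$ norms of random matrices. These estimation barriers disappear at a large enough polynomial sample size.

\paragraph{Lower bounds for all sample sizes.} Hopkins and Li \cite[Question 1.4]{HL19} asked whether some $p>2$ allows polynomial-time mean estimation with error $o(\sqrt\epsilon)$. They proved that \emph{certifying} moments is hard under the small-set expansion hypothesis, and that estimation under resilience is hard under a nonstandard variant of it. They also explained why statistical query bounds cannot answer their question. Under Assumption \ref{a:ngca}, Theorem \ref{t:main} excludes every $p<4$. Dimension-dependent algorithms that need no certificate are given in \cite{HT}.

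\paragraph{Techniques.} The idea of removing the low-degree part of an algorithm and amplifying the rest comes from work of Nagda and Raghavendra on planted clique \cite{NR}; see also \cite{HS}. Reverse hypercontractivity is used in \cite{LvHV} to enlarge rare events. That order $d^{p/2}$ random points preserve $L^p$ norms is classical \cite{FLM}.

\subsection{Organization}

Section \ref{s:prelim} collects notation and known inequalities. Section \ref{s:hidden} contains the reduction, Section \ref{s:samp} the sampling lemmas, and Section \ref{s:hard} the hard laws. Both theorems are proved in Section \ref{s:est}.

\section{Preliminaries}\label{s:prelim}

\paragraph{Additional notation.} We write $\|\cdot\|_F$ for the Frobenius norm and $\E_n$ for an empirical average. The map $\psi_Q$ clips a real number to $[-Q,Q]$. A symmetric tensor satisfies $\|T\|_F\le d^{q/2}\|T\|$, since its entries are at most $\|T\|$ in absolute value. For even $l$ and a positive measure $\mu$ with $l$ moments, $\int\ip xu^l\,d\mu$ is a sum of squares.

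\paragraph{Hoeffding decomposition.} Let $P$ be a probability measure, and let $E_i$ integrate out the $i$th of $N$ arguments under $P$. The operators
\[
D_S^P:=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i,\qquad S\subset[N],
\]
are mutually orthogonal projections in $L^2(P^N)$ that sum to the identity. The function $D^P_Sf$ depends only on the arguments in $S$ and has mean zero in each of them. We apply these operators entrywise to tensor-valued functions.

\paragraph{Gaussian correlations.} Let $X$ be a standard Gaussian $k\times d$ matrix, let $v,v'$ be unit vectors, and put $\rho=\ip v{v'}$. Suppose $\Delta:\R^k\to\R$ has no Hermite component of degree below $D$. Mehler's formula gives
\begin{equation}\label{e:mehler}
|\E[\Delta(Xv)\Delta(Xv')]|\le|\rho|^D\,\E[\Delta(Xv)^2].
\end{equation}
If $v,v'$ are independent and uniform on the sphere, then $\E|\rho|^D\le C_Dd^{-D/2}$.

\begin{theorem}[Reverse hypercontractivity \cite{MOS}]\label{t:mos}
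Let $P$ be a probability measure, $\lambda\in(0,1)$ and $s=\lambda/2$. Define $\mathcal Sf:=(1-\lambda)f+\lambda\int f\,dP$. For every $N$ and every measurable $f$ with values in $[0,1]$ and positive mean under $P^N$,
\[
\int(\mathcal S^{\otimes N}f)^{-s}\,dP^N\le\Big(\int f^s\,dP^N\Big)^{-1}.
\]
\end{theorem}

This is the inequality $\|\mathcal S^{\otimes N}f\|_{s'}\ge\|f\|_s$, valid for $s'<s<1$ and $1-\lambda\le(1-s)/(1-s')$, in the case $s'=-s$. It passes from finite to general spaces by approximation with simple functions.

\begin{theorem}[Matrix Chernoff inequality {\cite[Theorem 7.2.1]{Tropp}}]\label{t:chernoff}
Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $L$, and let $M\succeq\E Y$. If $L/\|M\|\le t\le1$, then
\[
\Prob\big(\|Y\|\ge(1+t)\|M\|\big)\le2\er(M)\exp\big(-t^2\|M\|/(3L)\big).
\]
\end{theorem}

\section{Hidden values \& related arguments}\label{s:hidden}

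Write $\E_h$ and $\Prob_h$ for the model in which $v$ is uniform on the sphere and, given $v$, the observations are i.i.d.\ with law $\Gamma_{h,v}$. The subscript $0$ refers to observations from $\Gamma$. In this section, constants may depend on every fixed parameter, but not on $d$.

\begin{proposition}[Hidden values; proof in \S\ref{ss:hidden}]\label{p:hidden}
Suppose Assumption \ref{a:ngca} holds. Let $m\ge4$ be even, let $2h_+$ and $2h_-$ be $m$-admissible, and suppose that
\begin{equation}\label{e:match}
\int t^i(h_+-h_-)\varphi\,dt=0\qquad\text{for }0\le i\le m+4q.
\end{equation}
Let $N=\lceil d^\beta\rceil$ with $0<\beta<m/2$. Let $F$ be a randomized polynomial-time algorithm that maps $N$ observations to an order-$q$ tensor with $\|F\|_F\le d^q$. Then, as $d\to\infty$,
\[
\E_{h_+}\ip F{v^{\otimes q}}-\E_{h_-}\ip F{v^{\otimes q}}\longrightarrow0.
\]
\end{proposition}

Let $f$ be the average of $F$ over its internal randomness, and put $f_S:=D^\Gamma_Sf$. For a constant $K$ to be chosen later, write
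\[
f=f_{\rm lo}+f_{\rm hi},\qquad f_{\rm lo}:=\sum_{|S|\le K}f_S.
\]
Orthogonality gives $\sum_S\E_0\|f_S\|_F^2\le d^{2q}$. We control $f_{\rm lo}$ unconditionally, and we control $f_{\rm hi}$ through Assumption \ref{a:ngca}.

\subsection{The low-order part}

\begin{lemma}[Low orders; proof below]\label{l:low}
For each fixed $K$,
\begin{enumerate}
\item[\rm(i)] $\E_{h_+}\ip{f_{\rm lo}}{v^{\otimes q}}-\E_{h_-}\ip{f_{\rm lo}}{v^{\otimes q}}\to0$;
\item[\rm(ii)] $\E_{h_\pm}\|f_{\rm lo}\|_F^2\le Cd^{2q}$.
\end{enumerate}
\end{lemma}

The point of (ii) is that the power of $d$ does not grow with $K$.

\begin{proof}
Define $H_v^\pm:=\sum_{|S|\le K}\prod_{i\in S}h_\pm(\ip{x_i}v)$. Both $f_S$ and the product indexed by $S$ have $\Gamma$-mean zero in each argument in $S$. Hence
\[
\int f_{\rm lo}\,d\Gamma_{h_\pm,v}^N=\int fH_v^\pm\,d\Gamma^N.
\]

\textbf{Step 1.} Put $G_v:=H_v^+-H_v^-$. The difference in (i) equals $\E_0\ip{f}{\E_v[G_vv^{\otimes q}]}$. By Cauchy--Schwarz, its square is at most
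\begin{equation}\label{e:cs}
d^{2q}\,\E_{v,v'}\big[\rho^q\,\E_0[G_vG_{v'}]\big].
\end{equation}
A set of size $k\ge1$ contributes to $G_v$ the function
\[
\Delta_k=h_+^{\otimes k}-h_-^{\otimes k}=\sum_{i=1}^kh_+^{\otimes(i-1)}\otimes(h_+-h_-)\otimes h_-^{\otimes(k-i)}
\]
of the corresponding $k$ projections. By admissibility and \eqref{e:match}, $\Delta_k$ has no Hermite component of degree below $mk+4q+1$. Different sets contribute orthogonal functions. By \eqref{e:mehler}, the quantity \eqref{e:cs} is therefore at most
\[
Cd^{2q}\sum_{k=1}^KN^kd^{-(mk+4q+1)/2}\le Cd^{-1/2}.
\]
This proves (i).

\textbf{Step 2.} Fix a sign and drop it from the notation. By \eqref{e:mehler},
$|\E_0[H_vH_{v'}]|\le\sum_{k\le K}(CN|\rho|^m)^k$, and the right side has bounded second moment in $(v,v')$. For any scalar $\phi\in L^2(\Gamma^N)$, Cauchy--Schwarz in $L^2(\Gamma^N\otimes\Gamma^N)$ gives
\begin{equation}\label{e:frame}
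\E_v\big(\E_0[\phi H_v]\big)^2=\ip{\phi\otimes\phi}{\E_v[H_v\otimes H_v]}
\le\E_0[\phi^2]\,\big(\E_{v,v'}(\E_0[H_vH_{v'}])^2\big)^{1/2}\le C\,\E_0[\phi^2].
\end{equation}

Now decompose $f_{\rm lo}$ under $P=\Gamma_{h,v}$. For $|U|\le K$, put
\[
\phi_U:=\sum_{S\supset U,\ |S|\le K}f_S,\qquad
\chi_{U,v}(x_U):=\int\phi_U(x_U,y_{U^c})\,H_v(y)\,d\Gamma^N(y).
\]
In this integral, $f_S$ interacts only with the term of $H_v$ indexed by $S\setminus U$. Thus $\chi_{U,v}$ is the conditional expectation of $\phi_U$ given $x_U$ under $P^N$. Since $D_U^Pf_S=0$ unless $U\subset S$, we obtain $D_U^Pf_{\rm lo}=D_U^P\phi_U=D_U^P\chi_{U,v}$. The function $\chi_{U,v}$ depends on at most $K$ observations, so
\[
\int\|f_{\rm lo}\|_F^2\,dP^N\le\sum_{|U|\le K}\int\|\chi_{U,v}\|_F^2\,dP^N\le(1+\|h\|_\infty)^K\sum_{|U|\le K}\E_0\|\chi_{U,v}\|_F^2 .
\]
Average over $v$, and apply \eqref{e:frame} to each entry of $\phi_U(x_U,\cdot)$. This gives
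\[
\E_h\|f_{\rm lo}\|_F^2\le C\sum_{|U|\le K}\E_0\|\phi_U\|_F^2\le C\,2^K\sum_S\E_0\|f_S\|_F^2\le C\,2^Kd^{2q}.\qedhere
\]
\end{proof}

\subsection{Amplification of rare events}

\begin{lemma}[Amplification; proof below]\label{l:amp}
Suppose Assumption \ref{a:ngca} holds and $2h$ is $m$-admissible, with $m\ge4$ even. For every $a>0$ there is $b=b(h,a)$ with the following property. No randomized polynomial-time test using at most $d^{\beta'}$ observations, with $\beta'<m/2$, satisfies
\[
\Prob_h(\text{accept})\ge d^{-a}\quad\text{and}\quad\Prob_0(\text{accept})\le d^{-b}
\]
for infinitely many $d$.
\end{lemma}

\begin{proof}
Set $\lambda:=1/(2+2\|h\|_\infty)$, $s:=\lambda/2$ and $b:=(a+1)/s+2$. Suppose such a test exists, and restrict attention to the corresponding values of $d$. Apply a common uniformly random rotation to the input of the test. Its acceptance probability under $\Gamma_{h,v}$ is then at least $d^{-a}$ for every $v$. Let $\pi(x)\in[0,1]$ be its acceptance probability on the input $x$, and let $N'$ be the number of observations it uses.

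Consider the Markov kernel $\mathcal K(y,\cdot):=\frac12\delta_y+\frac12\Gamma$. It preserves $\Gamma$ and maps $P':=\Gamma_{2h,v}$ to $P:=\Gamma_{h,v}$. Since $\frac12\Gamma\ge\lambda P$, the kernel $\mathcal K':=(\mathcal K-\lambda P)/(1-\lambda)$ is Markov, and it also maps $P'$ to $P$. As operators on functions, therefore, $\mathcal K=\mathcal S\mathcal K'$, where $\mathcal S$ is the operator of Theorem \ref{t:mos} for $P'$.

The function $(\mathcal K')^{\otimes N'}\pi$ takes values in $[0,1]$ and has mean at least $d^{-a}$ under $(P')^{N'}$. Hence $\bar\pi:=\mathcal K^{\otimes N'}\pi$ satisfies $\E_{2h}[\bar\pi^{-s}]\le d^a$. With $t:=d^{-(a+1)/s}$, Markov's inequality gives $\Prob_{2h}(\bar\pi\le t)\le1/d$.

Given observations $y$, draw $\lceil d/t\rceil$ independent inputs from $\mathcal K^{\otimes N'}(y,\cdot)$. Run the test on each, and accept if any run accepts. This takes polynomial time and does not use $v$. Under $\Prob_{2h}$, it rejects with probability at most $1/d+e^{-d}$. Under $\Prob_0$, it accepts with probability at most $\lceil d/t\rceil d^{-b}\le2/d$. This contradicts Assumption \ref{a:ngca} for $2h$.
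\end{proof}

\subsection{Proof of Proposition \ref{p:hidden}}\label{ss:hidden}

Choose $\sigma>0$ with $\beta+\sigma<m/2$, and put $L:=\lceil d^\sigma\rceil$. Let $b$ be the larger of the two numbers $b(h_\pm,2q+1)$. Fix $K$ with $\sigma K\ge2q+b+1$.

Suppose the conclusion fails. By Lemma \ref{l:low}(i), there are $\eta>0$ and $h\in\{h_+,h_-\}$ such that
\begin{equation}\label{e:hi}
|\E_h\ip{f_{\rm hi}}{v^{\otimes q}}|\ge\eta\qquad\text{for infinitely many }d.
\end{equation}
Take $NL$ observations $(x_{i,l})_{i\in[N],\,l\in[L]}$ and define
\[
g:=L^{-N}\sum_{l_1,\ldots,l_N\in[L]}f_{\rm hi}(x_{1,l_1},\ldots,x_{N,l_N}).
\]
Under $\Prob_0$, the evaluations of the components $f_S$ at different sets of observations are orthogonal. Therefore
\begin{equation}\label{e:null}
\E_0\|g\|_F^2=\sum_{|S|>K}L^{-|S|}\,\E_0\|f_S\|_F^2\le d^{2q-\sigma K}\le d^{-b-1}.
\end{equation}
Under $\Prob_h$, \eqref{e:hi} gives $\E_h\|g\|_F\ge\eta$. Jensen's inequality and Lemma \ref{l:low}(ii) give $\E_h\|g\|_F^2\le\E_h\|f_{\rm hi}\|_F^2\le Cd^{2q}$. By the Paley--Zygmund inequality,
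\begin{equation}\label{e:alt}
\Prob_h(\|g\|_F\ge\eta/2)\ge\frac{\eta^2}{4Cd^{2q}}.
\end{equation}

It remains to approximate $g$. We have
\[
f_{\rm hi}(x)=f(x)-\sum_{|S|\le K}\sum_{U\subset S}(-1)^{|S\setminus U|}\int f(x_U,y_{U^c})\,d\Gamma^N(y).
\]
Choose $l_1,\ldots,l_N$ at random, sample the Gaussian vectors $y$, and call $F$ in place of $f$. This gives, in polynomial time, an unbiased estimate of $g$ with polynomially bounded entries. By Hoeffding's inequality, an average $\widehat g$ of polynomially many such estimates satisfies $\|\widehat g-g\|_F\le\eta/8$ except with probability $2^{-d}$.

Accept when $\|\widehat g\|_F\ge3\eta/8$. By \eqref{e:null} and Markov's inequality, this has probability at most $d^{-b}$ under $\Prob_0$ for all large $d$. By \eqref{e:alt}, it has probability at least $d^{-2q-1}$ under $\Prob_h$ for infinitely many $d$. This contradicts Lemma \ref{l:amp}. \qed

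\section{Truncation \& sampling arguments}\label{s:samp}

The first two lemmas serve both the upper and the lower bound. We repeatedly use the inequality
\begin{equation}\label{e:clip}
|y^i-\psi_Q(y)^i|\le|y|^s/Q^{s-i}\qquad(s\ge i).
\end{equation}

\begin{lemma}[Truncated process]\label{l:trunc}
For an integer $i\ge1$ and $Q,t>0$, with probability at least $1-e^{-t}$,
\[
\sup_{\|u\|_2=1}\big|(\E_n-\E)\psi_Q(\ip xu)^i\big|\le4iQ^{i-1}\sqrt{\tr(\Sigma)/n}+Q^i\sqrt{2t/n}.
\]
\end{lemma}

\begin{proof}
The function $\psi_Q^i$ vanishes at zero and is $iQ^{i-1}$-Lipschitz. Symmetrization and contraction \cite{LT} bound the expected supremum by the first term. Since $|\psi_Q^i|\le Q^i$, the bounded differences inequality gives the second.
\end{proof}

\begin{lemma}[Samples inherit certificates]\label{l:cert}
Let $l$ be even and suppose $\E\ip xu^l\sos\lambda\|u\|_2^l$. Let $R>0$, $D:=R^l/\lambda$ and $n\ge D$. With probability at least $1-2(D+1)e^{-n/(3D)}$,
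\[
\E_n\big[\ip xu^l\one_{\|x\|_2\le R}\big]\sos8\lambda\|u\|_2^l.
\]
\end{lemma}

\begin{proof}
Put $y:=x^{\otimes l/2}\one_{\|x\|_2\le R}$, $V:=\E[yy^\top]$ and $z:=(V+\lambda I)^{-1/2}y$. Then $\|z\|_2^2\le D$ and $\E[zz^\top]\preceq I$. For a unit vector $e$, the matrix $M:=n(\E[zz^\top]+ee^\top)$ satisfies $n\le\|M\|\le2n$ and $\er(M)\le D+1$. Theorem \ref{t:chernoff} with $t=1$ gives $\E_n[yy^\top]\preceq4(V+\lambda I)$ with the stated probability. Evaluate both sides at $u^{\otimes l/2}$, and use $\E[\ip xu^l\one_{\|x\|_2\le R}]\sos\E\ip xu^l\sos\lambda\|u\|_2^l$.
\end{proof}

For a density $B$ on $\R$, let $P_{B,v}$ be the law of $\xi v+(I-vv^\top)g$, where $\xi\sim B$ and $g\sim\Gamma$ are independent.

\begin{lemma}[A sample as a population]\label{l:disc}
Fix a density $B\le2\varphi$ and $\beta>p/2$. Let $P_0$ be either $P_{B,v}$ or the empirical law of $N_0\in[d^\beta/2,2d^\beta]$ independent draws from it. There is a sequence $\eta_d\to0$ such that, with probability $1-o(d^{-q})$ uniformly in $v$ and $N_0$:
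\begin{enumerate}
\item[\rm(i)] $\E_{P_0}|\ip xu|^p\le C_p$ for all unit vectors $u$;
\item[\rm(ii)] $\E_{P_0}\ip xu^l\sos C_p\|u\|_2^l$ for all even $l\le p$;
\item[\rm(iii)] $\|\E_{P_0}x^{\otimes i}-\E_{P_{B,v}}x^{\otimes i}\|\le\eta_d$ for $i\in\{1,2,q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $2\Gamma-P_{B,v}$ is positive. This proves the lemma when $P_0=P_{B,v}$, with constant $2(l-1)!!$ in (ii).

In the empirical case, let $G$ be the matrix with rows $g_k$, and let $s\in\{p,2\beta\}$. By Chevet's inequality and Gaussian concentration \cite{LT}, except with probability $e^{-d/2}$,
\[
\|G\|_{\ell_2\to\ell_s}\le C_s\big(\sqrt d+N_0^{1/s}\big)\le C_s'N_0^{1/s}.
\]
Since $\xi$ has all moments, Rosenthal's and Markov's inequalities give $N_0^{-1}\sum_k|\xi_k|^s\le\E|\xi|^s+1$, except with probability smaller than any power of $1/d$. By the triangle inequality, $\sup_{\|u\|_2=1}\E_{P_0}|\ip xu|^s\le C_s''$. The case $s=p$ is (i).

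For (ii), apply Lemma \ref{l:cert} with $R=2\sqrt d$. Here $N_0/D$ is at least a constant times $d^{\beta-p/2}$. Some point has norm larger than $R$ with probability at most $2N_0e^{-d/2}$.

For (iii), combine \eqref{e:clip} for $s=2\beta>i$ with Lemma \ref{l:trunc} for $t=d$. For $Q\ge1$, the error is at most $CQ^{i-2\beta}+CQ^i\sqrt{d/N_0}$. This tends to zero for $Q=\log d$, because $\beta>1$.
\end{proof}

\section{The hard distributions}\label{s:hard}

Let $j\ge2$ be even and $J=j\vee q$. In the next lemma, $B_\pm$ are the inliers and $O_\pm$ the outliers.

\begin{lemma}[One-dimensional pair]\label{l:pair}
There are $c_0,c_1\in(0,1/8]$, depending only on $(j,q)$, with the following property. For $a\ge1$ and $\omega:=c_1a^{-J}$, there are densities $B_\pm,O_\pm$ and functions $h_\pm$ with
\[
(1+h_\pm)\varphi=(1-\omega)B_\pm+\omega O_\pm
\]
such that:
\begin{enumerate}
\item[\rm(i)] $h_\pm$ satisfy the hypotheses of Proposition \ref{p:hidden} with $m=j+2$;
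\item[\rm(ii)] $\frac34\varphi\le B_\pm\le\frac32\varphi$;
\item[\rm(iii)] $\int t^q(B_--B_+)\,dt\ge2c_0c_1a^{q-J}$;
\item[\rm(iv)] if $q\ge2$, then $B_\pm$ have mean zero; if $q\ge3$, they have the same variance $1-\tau$, where $-2\omega\le\tau\le5\omega a^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M:=j+2+4q$. Monomials are linearly independent on $(-1,1)$. Hence there are smooth functions $\phi_0,\ldots,\phi_M$, supported in $[-1,1]$, with $\int t^i\phi_l\,dt=\one_{i=l}$ for $0\le i,l\le M$. Let $\mu$ be a smooth even density that is supported in $[-2,2]$ and positive on $[-1,1]$, and denote its moments by $\mu_i$. Choose $c_0\le1/8$ so that $\nu:=c_0\phi_q$ satisfies $|\nu|\le\mu$. Define
\[
O_\pm(t):=\frac{(\mu\pm\nu)(t/a)}a,\qquad A_\pm:=\sum_{i=0}^ja^i\mu_i\phi_i\pm a^q\nu,
\]
\[
B_\pm:=\frac{\varphi-\omega A_\pm}{1-\omega},\qquad h_\pm:=\frac{\omega(O_\pm-A_\pm)}{\varphi}.
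\]
Both $O_\pm$ and $A_\pm$ integrate to one, and $O_\pm\ge0$. The functions $A_\pm$ are supported in $[-1,1]$ and bounded by a constant times $a^J$. We can therefore choose $c_1\le1/8$ so that $\omega|A_\pm|\le\varphi/4$. This gives (ii), and shows that $B_\pm$ are densities and $h_\pm\ge-1/4$.

For $0\le i\le M$, the two terms involving $\nu$ have the same $i$th moment. Thus
\[
\int t^ih_\pm\varphi\,dt=\omega a^i\mu_i\one_{i>j}.
\]
The right side does not depend on the sign. It vanishes for $i\le j+1$, since $j+1$ is odd and $\mu$ is even. This proves (i).

The difference in (iii) equals $2c_0\omega a^q/(1-\omega)$. For (iv), use $\mu_1=0$, and note that $\tau=\omega(a^2\mu_2-1)/(1-\omega)$ with $0\le\mu_2\le4$.
\end{proof}

\section{The robust estimator}\label{s:est}

\subsection{Proof of Theorem \ref{t:upper}}\label{s:upper}

By scaling, assume $\|\Sigma\|=1$. Write $r=\er(\Sigma)$ and set
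\[
R:=\kappa\sqrt r\,\epsilon^{-1/j},\qquad Q_j:=\kappa\epsilon^{-1/j},\qquad Q_p:=\kappa\epsilon^{-1/p}.
\]
Minkowski's inequality gives $\E\|x\|_2^j\le\kappa^jr^{j/2}$, so $\Prob(\|x\|_2>R)\le\epsilon$. For $C_j$ large, the clean sample has the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] At most $2\epsilon n$ points have norm larger than $R$. This is Chernoff's inequality.
\item[(b)] $\E_n[\ip xu^j\one_{\|x\|_2\le R}]\sos8\kappa^j\|u\|_2^j$. This is Lemma \ref{l:cert}, with $D=r^{j/2}/\epsilon$.
\item[(c)] The supremum in Lemma \ref{l:trunc} is at most $\epsilon Q^i$, for $i\in\{2,q\}$ and $Q\in\{Q_j,Q_p\}$.
\item[(d)] If $\Sigma=I$, then $\E_n[xx^\top\one_{\|x\|_2\le R}]\preceq(1+\epsilon)I$. This is Theorem \ref{t:chernoff}, with $M=nI$, $L=R^2$ and $t=\epsilon$.
\end{enumerate}
Give weight $1/n$ to each uncorrupted point of norm at most $R$, and weight zero to the others. By (a), (b) and (d), these weights are feasible with $\Lambda=8\kappa^j$, including for the isotropic program when $\Sigma=I$. Hence the optimal weights satisfy
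\begin{equation}\label{e:wj}
\sum_kw_ky_k^j\le8\kappa^j,\qquad y_k:=\ip{\tilde x_k}u,
\end{equation}
for every unit vector $u$. The missing weight is at most $3\epsilon$, and at most $\epsilon n$ points are corrupted. Together with (c), this gives
\begin{equation}\label{e:bulk}
\Big|\sum_kw_k\psi_Q(y_k)^i-\E\psi_Q(\ip xu)^i\Big|\le(3+2+1)\epsilon Q^i.
\end{equation}

Take $Q=Q_j$, so that $\kappa^j=\epsilon Q^j$. By \eqref{e:clip} and \eqref{e:wj}, clipping changes the weighted $q$th moment by at most $8\epsilon Q^q$. It changes the population moment by at most $\epsilon Q^q$. With \eqref{e:bulk}, the total error is at most $15\epsilon Q^q$. This is the first claim.

For the second claim take $Q=Q_p$. By \eqref{e:clip}, clipping changes the population moment of order $i\in\{2,q\}$ by at most $\epsilon Q^i$. Put $e_k:=(y_k^2-Q^2)_+$. The extra constraint and \eqref{e:bulk} give
\[
\sum_kw_ke_k\le1+\epsilon-(1-7\epsilon Q^2)\le8\epsilon Q^2 .
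\]
By convexity, $|y_k^q-\psi_Q(y_k)^q|\le\frac q2e_k|y_k|^{q-2}$. H\"older's inequality, the bound $e_k\le y_k^2$ and \eqref{e:wj} yield
\[
\sum_kw_ke_k|y_k|^{q-2}\le(8\epsilon Q^2)^{\frac{j-q}{j-2}}(8\kappa^j)^{\frac{q-2}{j-2}}=8\kappa^q\epsilon^{(1-\frac2p)\frac{j-q}{j-2}}.
\]
The remaining errors add up to at most $7\epsilon Q^q=7\kappa^q\epsilon^{1-q/p}$. Since $j\le p$, we have $(1-\frac2p)\frac{j-q}{j-2}\le1-\frac qp$. The second claim follows. \qed

\subsection{Proof of Theorem \ref{t:main}}

For (i), if $q\ge j$ then the exponents are zero, and the zero tensor has error $\kappa^q$. If $q<j$, apply Theorem \ref{t:upper} with $\delta=d^{-2q}$. Its sample size condition holds for large $d$, because $\alpha>j/2$.

We prove (ii) for both classes together. Let $\vartheta$ denote $\theta$ or $\theta_\iso$, as appropriate. Suppose a polynomial-time estimator $\widehat T$ has error $c\epsilon^\vartheta$, where $c\le c_0c_12^{-q/2}/4$. Since $j\le p$, we can choose such a $c$ depending only on $(p,q)$.

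\textbf{Step 1: parameters.} Apply Lemma \ref{l:pair} with
\[
a:=\epsilon^{-1/J}\quad\text{for }\cC,\qquad a:=\epsilon^{-(1-2/p)/(J-2)}\quad\text{for }\cC_\iso.
\]
In both cases $a^{q-J}=\epsilon^\vartheta$. Also $\omega\le c_1\epsilon\le\epsilon/8$, where the isotropic case uses $J\le p$. In the isotropic case, moreover, $\omega a^2=c_1\epsilon^{1-2/p}$.

\textbf{Step 2: the algorithm $F$.} It receives $N=\lceil d^\beta\rceil$ observations from $\Gamma_{h_\pm,v}$.
\begin{itemize}
\item If $\alpha<j/2+1$, choose $\beta\in(\alpha,j/2+1)$ and run $\widehat T$ on the first $n$ observations. Put $\widetilde P:=\Gamma_{h_\pm,v}$ and $P_0:=P_{B_\pm,v}$.
\item Otherwise, the definition of $j$ forces $p/2<j/2+1$. Choose $\beta\in(p/2,j/2+1)$. Let $\widetilde P$ be the empirical law of the $N$ observations, and run $\widehat T$ on $n$ independent draws from $\widetilde P$. For the analysis, label each observation by its component in the mixture of Lemma \ref{l:pair}. Let $P_0$ be the empirical law of those drawn from $P_{B_\pm,v}$.
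\end{itemize}
In both cases, $F$ returns $\widehat T$ if $\|\widehat T\|_F\le d^q$, and zero otherwise. It runs in polynomial time.

In the second case, the fraction of outlier labels is at most $2\omega$, except with probability $e^{-\omega N/3}$. We then apply Lemma \ref{l:disc} conditionally on the labels. So in both cases, outside an event of probability $o(d^{-q})$, the law $P_0$ satisfies the conclusions of that lemma and
\begin{equation}\label{e:dom}
\widetilde P\ge(1-\epsilon/2)P_0 .
\end{equation}
Fix $v$, $\widetilde P$ and $P_0$ with these properties. The $o(1)$ terms below are uniform over such choices.

\textbf{Step 3: a law in the class.} Define $P:=(1-\epsilon/2)P_0+(\epsilon/2)W$, where $W$ corrects the first two moments. If $q=1$, take $W:=P_0$. If $q\ge2$, put $\zeta:=2/\epsilon-1$ and take $W:=\mathcal N(b,S)$, where $b:=-\zeta\,\E_{P_0}x$ and
\[
S:=I\quad\text{for }\cC,\qquad S:=I+\zeta\big(I-\E_{P_0}[xx^\top]\big)-bb^\top\quad\text{for }\cC_\iso.
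\]
By Lemmas \ref{l:disc}(iii) and \ref{l:pair}(iv), $\|b\|_2=o(1)$. In the isotropic case, $\|S-I-\zeta\tau vv^\top\|=o(1)$, and Step 1 gives $-\frac12\le\zeta\tau\le\frac54\epsilon^{-2/p}$. So in both cases $0\prec S\preceq3\epsilon^{-2/p}I$ for large $d$.

By construction, $P$ is centered if $q\ge2$, and it has $\Sigma=I$ in the isotropic case. In the other case, Lemmas \ref{l:pair}(ii) and \ref{l:disc}(iii) give $I/2\preceq\Sigma\preceq2I$ for large $d$.

For $q\ge2$, the bound on $S$ gives $\epsilon\,\E_W|\ip xu|^p\le C_p$ for unit vectors $u$. For even $l\le p$, the polynomial $\E_W\ip xu^l$ is a nonnegative combination of the products $(\ip bu^2)^{l/2-i}(u^\top Su)^i$. Each quadratic factor is a sum of squares and is $\sos3\epsilon^{-2/p}\|u\|_2^2$. Replacing the factors one at a time shows that $\epsilon\,\E_W\ip xu^l\sos C_p\|u\|_2^l$. Together with Lemma \ref{l:disc}(i)--(ii), this shows for every $q$ that $P$ belongs to the required class, provided $\kappa\ge\kappa_0(p)$.

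Finally, when $q\ge2$, the $q$th moment of $W$ along $v$ has a limit that does not depend on the sign. By Lemmas \ref{l:disc}(iii) and \ref{l:pair}(iii), there are deterministic numbers $t_\pm$ with
\begin{equation}\label{e:gap}
\E_P\ip xv^q=t_\pm+o(1),\qquad t_--t_+\ge c_0c_1\epsilon^\vartheta .
\end{equation}

\textbf{Step 4: conclusion.} By \eqref{e:dom}, the total variation distance between $P$ and $\widetilde P$ is at most $\epsilon/2$. Couple $n$ independent pairs optimally. More than $\epsilon n$ pairs differ with probability at most $e^{-\epsilon n/6}$. Outside this event, the input of $\widehat T$ coincides with a sample from $P$ contaminated as in Assumption \ref{a:cont}.

By \eqref{e:def}, with overall probability $1-o(d^{-q})$ we therefore have
\[
\|\widehat T-\E_Px^{\otimes q}\|\le2^{q/2}c\,\epsilon^\vartheta\le c_0c_1\epsilon^\vartheta/4 .
\]
On this event $\|\widehat T\|_F=O(d^{q/2})$, so $F=\widehat T$ for large $d$. On its complement, $|\ip F{v^{\otimes q}}|\le d^q$. Hence
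\[
\big|\E_{h_\pm}\ip F{v^{\otimes q}}-t_\pm\big|\le c_0c_1\epsilon^\vartheta/4+o(1).
\]
By \eqref{e:gap}, the two expectations differ by at least $c_0c_1\epsilon^\vartheta/2-o(1)$. Since $\beta<(j+2)/2$, this contradicts Proposition \ref{p:hidden}. \qed

\begin{remark}[Means and covariances]\label{r:conf}
For $q\le2$, part (ii) holds with confidence $2/3$ in \eqref{e:def}, after dividing $c$ by $3$. Indeed, the norm is then computable. The algorithm $F$ can run $\widehat T$ on $O(\log d)$ independent samples from $\widetilde P$, and return the estimate whose median distance to all the estimates is smallest. For $q=1$ we have $P=P_0$, so \eqref{e:dom} shows that the lower bound also holds in Huber's contamination model.
\end{remark}

\end{document}
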